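\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}

\title{Two-level fractions with the same wordlength pattern and widely different linear aberration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berstein, Maruri-Aguilar, Onn, Riccomagno and Wynn conjectured a correspondence, for orthogonal two-level fractions, between their linear aberration and the classical aberration defined by the wordlength pattern. We study how close it can be when the factors have equal weights, so that linear aberration measures the least average degree of a saturated identifiable model. For every large $n=2^r$ we construct regular $n$-run fractions of resolution III with a common wordlength pattern. One has average degree below $2$, the minimum over all designs of its size, and another has average degree at least $\frac1{120}\log_2n$. No two-level design exceeds $\frac12\log_2n$, so the gap has the largest possible order. The gap remains logarithmic at resolution IV, and the ratio remains unbounded under any lower bound on the resolution. In contrast, a regular fraction of minimum aberration is within a factor $2$ of the best two-level design of its size.
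\end{abstract}

\section{Introduction}

The Gr\"obner basis method of \citet{PW} attaches to any design $D$, a set of $n$ points in $\mathbb R^d$, saturated polynomial models that can be fitted on it. A \emph{model} here is a set $L\subset\mathbb Z_{\ge0}^d$ of $n$ exponent vectors. It is \emph{identifiable} if the matrix $(x^\alpha)_{x\in D,\alpha\in L}$ is nonsingular, and it is a \emph{staircase} if its monomials are closed under taking divisors. \citet{BMORW} proposed to judge a design by the degrees of the models that it identifies.

\begin{definition}
For a vector $w$ of positive weights with sum one, the \emph{minimal linear aberration} of $D$ is
\[
A(w,D)=\min_L\frac1n\sum_{\alpha\in L}w^T\alpha,
\]
where $L$ ranges over the staircases identifiable by $D$. Its minimum over all designs of $n$ points in $\mathbb R^d$ is $A^*(w,n)$. With $u=(1/d,\dots,1/d)$, we call
\[
\delta(D)=d\,A(u,D)
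\]
the \emph{average degree} of $D$.
\end{definition}

For regular two-level fractions there is an older notion of aberration, due to \citet{FH}.

\begin{definition}
The \emph{wordlength pattern} of a regular fraction is $(W_1,\dots,W_d)$, where $W_i$ counts the words of length $i$ in its defining relation. The \emph{resolution} is the least $i$ with $W_i>0$. A fraction has \emph{minimum aberration} if its pattern is lexicographically least among regular fractions with the same $n$ and $d$.
\end{definition}

\citet{BMORW} compared two $2^{7-2}$ fractions using equal weights, and found that the one with minimum aberration had the smaller average degree. In their Section 5.2 they conjectured ``some kind of correspondence'' between the two criteria for orthogonal fractions. The conjecture is informal, and we examine two precise forms of it. Does the wordlength pattern determine $\delta$, at least approximately? Does a minimum aberration fraction minimise $\delta$, at least approximately? Equal weights are the natural choice for both questions, because the pattern ignores the labels of the factors.

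Our main result, Theorem~\ref{th_main}, answers the first question. Every two-level design satisfies
\[
2-\frac{d+2}{n}\le\delta(D)\le\frac12\log_2n .
\]
For each large $n=2^r$ and a suitable $d$, we find a single wordlength pattern of resolution III whose fractions attain the lower bound exactly, reach $\frac1{120}\log_2n$, and come within $1$ of every value in between. In the worst case, then, the whole pattern improves on these universal bounds by only a constant factor. Theorem~\ref{th_res} shows that no lower bound on the resolution gives a bounded ratio. The second question is easier, and has a positive answer up to a factor $2$ among two-level designs (Theorem~\ref{th_ma}).

The closest earlier work concerns the largest degree needed in a saturated model. \citet{CC04} call this the estimation index and use it to study when minimum aberration disagrees with estimation capacity; for the agreement between those two criteria see \citet{CSS}. The estimation index is the covering radius of the defining code, and also the diameter of a Cayley graph. \citet{D} bounds it from above in terms of the weight distribution. \citet{BR} show by example that even the Tutte polynomial of a binary code does not determine its covering radius, and cospectral regular graphs of different diameters appear in \citet{HS}. Taking direct sums of a fixed pair of codes makes the difference between their radii large, but leaves the ratio unchanged. We know of no earlier binary linear codes with equal weight distributions and an unbounded ratio, either of covering radii or of average degrees.

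Section~\ref{sec_reg} expresses both criteria in terms of subsets of $\F_2^r$. Section~\ref{sec_main} contains the construction. Section~\ref{sec_ma} treats minimum aberration fractions, and Section~\ref{sec_disc} restates the main result for codes and graphs and lists what is left open. The proof for arbitrary resolution is in Appendix A.

\section{Regular fractions and their spectra}\label{sec_reg}

Let $S=\{s_1,\dots,s_d\}$ be a set of distinct nonzero vectors spanning $V=\F_2^r$. The regular fraction with \emph{columns} $S$ is
\[
F(S)=\bigl\{\bigl((-1)^{a\cdot s_1},\dots,(-1)^{a\cdot s_d}\bigr):a\in V\bigr\}.
\]
It is an orthogonal design with $n=2^r$ runs. Its words are the nonempty subsets of $S$ with sum zero, so its resolution is at least III. All regular fractions in this paper are of this form.

\begin{definition}
Let $S$ be a spanning set or list of vectors in $V$. The \emph{length} $\ell_S(v)$ is the least number of members of $S$ with sum $v$. For a function $f:V\to\mathbb Z$ put
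\[
\hat f(a)=\sum_{v\in V}f(v)(-1)^{a\cdot v}.
\]
The \emph{spectrum} of $f$ is the multiset of the values $\hat f(a)$, $a\in V$. The transform $\hat S$ and the spectrum of $S$ are those of its multiplicity function.
\end{definition}

The maps $v\mapsto(-1)^{a\cdot v}$ are the characters of $V$, so the spectrum does not depend on coordinates. We also write $\hat f(\chi)=\sum_vf(v)\chi(v)$ for a character $\chi$. The following two lemmas collect standard facts; see \citet{MS} and, for the link between term orders and alias sets, \citet{MW}.

\begin{lemma}\label{lem_dict}
Let $F=F(S)$ be a regular fraction.
\begin{enumerate}
\item[i)] $\delta(F)=\frac1n\sum_{v\in V}\ell_S(v)$.
\item[ii)] The spectrum of $S$ determines $n$, $d$ and the wordlength pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
On $F$ the monomial $x^\alpha$ is the function $a\mapsto(-1)^{a\cdot v}$, where $v=\sum_i\alpha_is_i$. The monomials with a given $v$ form an alias set, and their least degree is $\ell_S(v)$. A model is identifiable exactly when it takes one monomial from each alias set, so the right side of i) is a lower bound. To attain it, take the first monomial of each alias set in a term order that refines degree. These form a staircase, since an earlier alias of a divisor of $x^\alpha$ would give an earlier alias of $x^\alpha$.

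For ii), the spectrum has $n$ entries, the largest is $d$, and orthogonality of characters gives
\[
1+\sum_{i=1}^dW_iz^i=\frac1n\sum_{a\in V}(1+z)^{(d+\hat S(a))/2}(1-z)^{(d-\hat S(a))/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_bounds}
Let $D\subset\mathbb R^d$ have $n$ points.
\begin{enumerate}
\item[i)] $\delta(D)\ge2-(d+2)/n$, with equality for $D=F(S)$ if $\ell_S\le2$ everywhere.
\item[ii)] If $D\subset\{-1,1\}^d$, every identifiable staircase is square-free and has total degree at most $\frac12n\log_2n$. In particular $\delta(D)\le\frac12\log_2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is one monomial of degree zero and there are $d$ of degree one. Together with Lemma~\ref{lem_dict} this gives i). In ii), the monomials $x_i^2$ and $1$ agree on $D$, so an identifiable staircase $L$ lies in $\{0,1\}^d$. The degree of $\alpha\in L$ is the number of its lower neighbours in the cube, all of which lie in $L$. Hence the total degree is the number of edges spanned by $L$. Any $n$ vertices of a cube span at most $\frac12n\log_2n$ edges \citep{H}.\footnote{For $n=32$ the bound is $80$. The three isolated entries above $80$ in Table 1 of \citet{BMORW} therefore cannot be correct. They do not affect the minima reported there.}
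\end{proof}

A classical pair of codes already shows that the pattern does not determine $\delta$ exactly.

\begin{example}
The self-dual codes $e_8\oplus e_8$ and $d_{16}^+$ both have weight enumerator $(1+14z^4+z^8)^2$. As defining relations they give two $2^{16-8}$ fractions with the same pattern. In the first, the alias sets are counted by least degree by $(1+8z+7z^2)^2$, so $\delta=704/256$. In the second, the factors form eight pairs, and the words of length four are the unions of two pairs. The $120$ two-factor interactions thus occupy $1+112/2=57$ alias sets. There are $128$ alias sets of each parity, whence
\[
256\,\delta\ge16+2\cdot57+3\cdot112+4\cdot70=746 .
\]
This gives a ratio of about $1.06$.
\end{example}

\section{Linear aberration for a fixed wordlength pattern}\label{sec_main}

\begin{theorem}\label{th_main}
For every sufficiently large $r$ there is a family of regular fractions of resolution III with $n=2^r$ runs, a common number $d$ of factors and a common wordlength pattern, such that
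\begin{enumerate}
\item[i)] some member $F$ has $\delta(F)=2-(d+2)/n$, and hence $A(u,F)=A^*(u,n)$;
\item[ii)] some member $F'$ has $\delta(F')\ge r/120$;
\item[iii)] for every real $\tau\in[2,r/120]$, some member has average degree in $[\tau-1,\tau+1]$.
\end{enumerate}
\end{theorem}

Thus $F$ is as good, for equal weights, as a generic design in the sense of \citet{BMORW}, while $F'$ is within a factor $60$ of the worst two-level design.

The proof has three steps. We begin with a short list of columns for which lengths are large. We then build from it a design with repeated factors, to which whole subspaces of columns can be added without changing the spectrum. Finally we make the repeated factors distinct. Throughout, $[\,\cdot\,]$ is $1$ if the statement inside it holds and $0$ otherwise.

\subsection{A list with large average length}

Let $m\ge1$ and put
\[
Q=\F_2^m,\qquad M=2^m,\qquad N=13m .
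\]
The first step is the usual Gilbert--Varshamov argument.

\begin{lemma}\label{lem_base}
There is a list $B$ of $N$ vectors of $Q$, containing the unit vectors $e_1,\dots,e_m$, whose transform $\beta=\hat B$ satisfies $\beta(a)<N/3$ for all $a\ne0$. The mean of $\ell_B$ over $Q$ is at least $0.12\,m$.
\end{lemma}

\begin{proof}
Choose $N$ vectors independently and uniformly. For $a\neq0$, $\beta(a)$ is a sum of $N$ independent signs, and Hoeffding's inequality gives
\[
\Pr\{\beta(a)\ge N/3\}\le e^{-N/18}<2^{-m}.
\]
So some list satisfies all the inequalities. It spans $Q$, since otherwise $\beta(a)=N$ for some $a\ne0$. After a change of basis it contains $e_1,\dots,e_m$.

Let $\bar\ell$ be the mean of $\ell_B$. Distinct vectors are sums of distinct sublists, so by convexity
\[
2^{m-7\bar\ell}\le\sum_{x\in Q}2^{-7\ell_B(x)}\le(1+2^{-7})^{13m}\le2^{0.15m}.
\]
Hence $\bar\ell\ge0.85\,m/7>0.12\,m$.
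\end{proof}

We fix such a list. We write $\mu(x)$ for the multiplicity of $x$ in it, and use $B$ also for the set of its entries.

\subsection{Designs with repeated factors}

Let $k$ be either of the two integers with $4N\le2^k<16N$, and put
\[
H=\F_2^k\times Q\times Q,\qquad G=Q\times H .
\]
The next lemma is the main step.

\begin{lemma}\label{lem_multi}
For every subspace $U$ of $Q$ there is a function $f_U:G\to\mathbb Z_{\ge0}$ such that
\begin{enumerate}
\item[i)] the support of $f_U$ is $\bigl((B\cup U)\times H\bigr)\setminus\{0\}$;
\item[ii)] the spectrum of $f_U$ does not depend on $U$;
\item[iii)] $\sum_{v}f_U(v)\le Cm^22^{5m}$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

The idea is to prescribe the transform as a large fixed term plus a small term depending on $U$. Adding the subspace $U\times H$ raises some coefficients in the fibre $Q\times\{0\}$. We compensate for each of them by shifting another fibre, which in turn disturbs $M-1$ further coefficients. Because $\beta<N/3$ away from zero, these lie low enough in the spectrum to be matched by fibres on which the large term is constant. On such a fibre the small term runs through an arithmetic progression, and sliding the progression by one step changes just one entry of the spectrum.

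\begin{proof}
For a binary vector $t$ of any dimension let $\nu(t)=\sum_i2^{i-1}t_i$ be the integer with digits $t_i$. Then
\begin{equation}\label{eq_nu}
2\nu(t)=\sum_i2^{i-1}\bigl(1-(-1)^{t_i}\bigr).
\end{equation}
We index the characters of $G$ by pairs $(a,c)$, with $a\in Q$ and $c=(t,p,p')\in H$. For nonzero $p,p'\in Q$ define the \emph{marked} elements of $H$ by
\begin{align*}
c_p&=(t,p,0), &&\text{where }\nu(t)=N-1-2\beta(p),\\
c_{p,p'}&=(t,p,p'), &&\text{where }\nu(t)=N-1-2\beta(p)-\beta(p').
\end{align*}
By Lemma~\ref{lem_base} both prescribed values are integers between $0$ and $4N-1$, so $t$ exists in each case. The $M(M-1)$ marked elements are distinct and nonzero.

The fixed term is built from
\[
\phi(a,c)=\bigl([c=0]+[p'=0]\bigr)\beta(a)+[c=0]-\nu(t),\qquad c=(t,p,p').
\]
The term depending on $U$ is
\begin{align*}
\psi_U(a,0)&=M\,[a\in U^\perp],\\
\psi_U(a,c_p)&=M\,[p\notin U^\perp],\\
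\psi_U(a,c_{p,p'})&=\nu(a)+[p\in U^\perp],
\end{align*}
with $\psi_U(a,c)=0$ for every other $c$. Put $\Phi_U=M^3\phi+\psi_U$.

\medskip\noindent\emph{The values of $\Phi_U$.}
We show that their multiset does not depend on $U$. The value at $(0,0)$ does not, nor does the value at $(a,c)$ when $c$ is nonzero and unmarked. The remaining pairs are partitioned into the classes
\[
X_p=\{(p,0),\,(0,c_p)\},\qquad
Y_{p,p'}=\{(p',c_p)\}\cup\bigl(Q\times\{c_{p,p'}\}\bigr),
\]
where $p$ and $p'$ are nonzero.

At both points of $X_p$ we have $\phi=2\beta(p)+1$, and the two values of $\psi_U$ are $0$ and $M$ in some order.

At every point of $Y_{p,p'}$ we have $\phi=2\beta(p)+\beta(p')+1-N$. If $p\in U^\perp$, then $\psi_U$ is $0$ at $(p',c_p)$ and runs through $1,\dots,M$ on the rest of the class. If $p\notin U^\perp$, it is $M$ at $(p',c_p)$ and runs through $0,\dots,M-1$ on the rest. In either case it takes each of the values $0,\dots,M$ once. This proves the claim.

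\medskip\noindent\emph{Inversion.}
For $x\in Q$ and $y\in H$ let
\[
g_U(x,y)=\frac2M\sum_{a\in Q}\sum_{c\in H}\Phi_U(a,c)(-1)^{a\cdot x+c\cdot y},
\]
so that $\hat g_U=2|H|\Phi_U$. We sum over $a$ first. The operation $\frac2M\sum_a(\,\cdot\,)(-1)^{a\cdot x}$ acts as follows, the last entry being a consequence of (\ref{eq_nu}):
\begin{align*}
1&\mapsto2[x=0], & M[a\in U^\perp]&\mapsto2|U^\perp|\,[x\in U],\\
\beta(a)&\mapsto2\mu(x), & \nu(a)&\mapsto(M-1)[x=0]-\sum_{i=1}^m2^{i-1}[x=e_i].
\end{align*}
Hence $g_U$ is integer valued, and
\begin{equation}\label{eq_g}
\begin{split}
g_U(x,y)={}&2M^3\bigl(\mu(x)+[x=0]\bigr)+2|U^\perp|\,[x\in U]+E_U(x,y)\\
&+2M^3\mu(x)\sum_{c:\,p'=0}(-1)^{c\cdot y}+M^3[x=0]\sum_c\bigl(-2\nu(t)\bigr)(-1)^{c\cdot y},
\end{split}
\end{equation}
where $E_U$ is the contribution of $\psi_U$ at the marked elements. Each marked element contributes at most $2M$ in absolute value, and only when $x\in\{0,e_1,\dots,e_m\}$. So $|E_U|<2M^3$, and $E_U(x,y)=0$ for $x\notin B\cup\{0\}$.

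Now let $(x,y)\ne(0,0)$. Both terms in the second line of (\ref{eq_g}) are nonnegative. For the first, a character sums to a nonnegative number over a subspace. The second vanishes unless $x=0$. In that case $y\ne0$, and by (\ref{eq_nu}) the function $-2\nu(t)$ is a constant plus a nonnegative combination of characters.

If $x\in B\cup\{0\}$, it follows that $g_U(x,y)\ge2M^3-|E_U(x,y)|>0$. For all other $x$ we have $g_U(x,y)=2|U^\perp|\,[x\in U]$.

\medskip\noindent\emph{Conclusion.}
Let $f_U$ agree with $g_U$ away from the origin, and put $f_U(0)=0$. We have just proved i). Since $g_U(0)$ is the mean of $\hat g_U$,
\[
\hat f_U=2|H|\bigl(\Phi_U-\overline\Phi_U\bigr),
\]
where $\overline\Phi_U$ is the mean of $\Phi_U$. This gives ii). Finally $|H|<16NM^2$ and $|\Phi_U|\le19NM^3$, so $\sum_vf_U(v)=\hat f_U(0)\le1216\,N^2M^5$, which is iii).
\end{proof}

\subsection{Separating the repeated factors}

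A design with repeated columns is not orthogonal. We separate the copies of a column by means of a partial spread, a device familiar from the difference sets of \citet{Di}. Its useful property here is that its Fourier transform treats all members of the spread alike.

Let $T=(s_1,\dots,s_h)$ be a list of nonzero vectors spanning $G$, with repetitions allowed. Let $q\ge h$ be a power of $2$, and let $K_1,\dots,K_h$ be distinct lines through the origin of the plane $K=\F_q^2$. We regard $K$ as a space over $\F_2$, and a star denotes removal of the origin. Define
\begin{equation}\label{eq_lift}
S=\bigl(\{0\}\times K^*\bigr)\cup\bigcup_{i=1}^h\bigl(\{s_i\}\times K_i^*\bigr)\subset G\times K .
\end{equation}

\begin{lemma}\label{lem_lift}
The set $S$ defines a regular fraction of resolution III with $|G|q^2$ runs. Its spectrum depends only on $q$ and the spectrum of $T$. For all $v\in G$ and $z\in K$,
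\[
\ell_T(v)\le\ell_S(v,z)\le\ell_T(v)+1 .
\]
\end{lemma}

\begin{proof}
The union (\ref{eq_lift}) is disjoint and omits zero, because the $s_i$ are nonzero and the $K_i^*$ are disjoint. Its first part contains a word of length three.

Projection to $G$ gives the lower bound on $\ell_S$. For the upper bound, lift each term of a shortest expression for $v$ to $S$, and correct the second coordinate with at most one member of $\{0\}\times K^*$. In particular $S$ spans $G\times K$.

Fix a character $\chi$ of $G$ and put $\lambda=\hat T(\chi)$. For the trivial character $\omega$ of $K$ we have $\hat S(\chi,\omega)=q^2-1+(q-1)\lambda$. For any other $\omega$,
\[
\hat S(\chi,\omega)=-1-\lambda+q\sum_{i=1}^h\chi(s_i)\,[\omega\text{ is trivial on }K_i].
\]
Exactly $q-1$ nontrivial characters are trivial on a given line. None is trivial on two lines, as any two span $K$. Also $\chi(s_i)=1$ for exactly $(h+\lambda)/2$ indices $i$. So the nontrivial $\omega$ give the following values.
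\[
\begin{array}{c|c}
\text{value}&\text{multiplicity}\\ \hline
-1-\lambda+q&(q-1)(h+\lambda)/2\\
-1-\lambda-q&(q-1)(h-\lambda)/2\\
-1-\lambda&(q-1)(q+1-h)
\end{array}
\]
Everything here depends only on $\lambda$, $q$ and $h$, and $h$ is the largest entry in the spectrum of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Put $m=\lfloor r/14\rfloor$. Of the two permitted values of $k$, take the one for which $r-3m-k$ is even, and put $q=2^{(r-3m-k)/2}$. Then $|G|q^2=2^r$ and $q\ge2^{5.5m}/\sqrt{208m}$. For large $r$ we therefore have both $q\ge Cm^22^{5m}$ and $0.12\,m\ge r/120$.

For $0\le j\le m$ let $U_j$ be the span of $e_1,\dots,e_j$, and let $T_j$ be a list with multiplicities $f_{U_j}$. Apply (\ref{eq_lift}) to $T_j$ to obtain a fraction $F_j$. By Lemmas~\ref{lem_dict}, \ref{lem_multi} and~\ref{lem_lift}, the $F_j$ have $2^r$ runs, resolution III, and the same number of factors and wordlength pattern. If $\gamma_j$ is the mean of $\ell_{T_j}$ over $G$, then
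\begin{equation}\label{eq_gamma}
\gamma_j\le\delta(F_j)\le\gamma_j+1 .
\end{equation}

The list $T_m$ contains every nonzero vector of $G$. So all lengths for $F_m$ are at most $2$, and Lemma~\ref{lem_bounds} gives i).

The members of $T_0$ project to $B\cup\{0\}$ in $Q$. Hence $\ell_{T_0}(x,y)\ge\ell_B(x)$, and $\gamma_0\ge0.12\,m\ge r/120$ by Lemma~\ref{lem_base}. This gives ii).

For iii), a shortest expression in $T_{j+1}$ has at most one term in the subspace $U_{j+1}\times H$, since two such terms could be merged. That term either lies in $U_j\times H$ or differs from an element of $U_j\times H$ by $(e_{j+1},0)$. All other terms lie in $B\times H$. Thus $\ell_{T_j}\le\ell_{T_{j+1}}+1$, and so $\gamma_j\le\gamma_{j+1}+1$. Since $\gamma_m<1$ and $\gamma_0\ge\tau$, the least $j$ with $\gamma_j\le\tau$ exists and satisfies $\gamma_j\ge\tau-1$. Now apply (\ref{eq_gamma}).
\end{proof}

\subsection{Higher resolution}

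The foldover of \citet{BH} carries the logarithmic gap to resolution IV.

\begin{corollary}\label{cor_four}
For every sufficiently large $r$ there are regular fractions $F,F'$ of resolution IV with $2^r$ runs, the same number of factors and the same wordlength pattern, such that $\delta(F)<5/2$ and $\delta(F')\ge r/120$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th_main} with $r-1$, and replace each set of columns $S$ by $S^+=(S\cup\{0\})\times\{1\}$. This set has no word of odd length, and has a word of length four. Its spectrum consists of the numbers $\pm(\hat S(a)+1)$, so the patterns still agree. The lengths of $(v,0)$ and $(v,1)$ are $\ell_S(v)$ and $\ell_S(v)+1$ in some order, so every average degree increases by exactly $1/2$.
\end{proof}

The separation (\ref{eq_lift}) creates many short words. It can be replaced by one that creates none, at the cost of a far larger number of runs.

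\begin{theorem}\label{th_res}
For all integers $R\ge3$ and $\Delta\ge1$ there are regular fractions $F,F'$ of resolution at least $R$, with the same numbers of runs and factors and the same wordlength pattern, such that
\[
\delta(F)\le2R+1\qquad\text{and}\qquad\delta(F')\ge\Delta .
\]
Moreover $F$ identifies a staircase in which every term has degree at most $2R+1$.
\end{theorem}

The proof is in Appendix A. We do not claim that $\Delta$ can be of order $\log n$ in this theorem.

\section{Minimum aberration fractions}\label{sec_ma}

The gap of Theorem~\ref{th_main} cannot occur for the lexicographically least pattern. This follows from a standard exchange argument for covering radii, and gives a sense in which the conjectured correspondence does hold.

\begin{theorem}\label{th_ma}
Let $F$ be a regular fraction of minimum aberration with $n=2^r$ runs and $d$ factors, where $r<d<n$. Then $\delta(F)<2\delta(D)$ for every design $D\subset\{-1,1\}^d$ with $n$ points.
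\end{theorem}

\begin{proof}
Let $F=F(S)$ have resolution $R$, and let $s$ belong to a word of length $R$. Then $S\setminus\{s\}$ still spans. Suppose that $\ell_S(v)\ge R$ for some $v$, and replace $s$ by $v$. Every new word has length at least $R+1$, and a word of length $R$ has been lost. This contradicts minimum aberration. Hence $\ell_S\le R-1\le2t+1$, where $t=\lfloor(R-1)/2\rfloor\ge1$.

Subsets of $S$ of size at most $t$ have distinct sums, so for $i\le t$ exactly $\binom di$ vectors have length $i$. Put $n_t=\sum_{i\le t}\binom di$ and $\sigma_t=\sum_{i\le t}i\binom di$. Then
\[
n\delta(F)\le\sigma_t+(2t+1)(n-n_t).
\]
Staircases identified by $D$ are square-free, so $n\delta(D)\ge\sigma_t+(t+1)(n-n_t)$. The result follows.
\end{proof}

The constant $2$ cannot be replaced by any number below $10/9$. The example that shows this is a known one; compare the discussion of estimable two-factor interactions in \citet{CC04}.

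\begin{example}\label{ex_even}
Let $n=2^r\ge32$ and $d=5n/16+1$. Fractions without words of length three exist for $d\le n/2$, so a minimum aberration fraction $F(S)$ has none. When $5n/16<d<n/2$, the columns of any such fraction lie in the complement of a hyperplane \citep{DT,CC09}. The other $n/2-d$ vectors in that complement have length at least $3$, so
\[
\delta(F(S))\ge2-\frac{d+2}n+\frac{n/2-d}n .
\]
On the other hand, $d$ columns suffice to include all nonzero vectors of two complementary subspaces of dimensions $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$. This gives a fraction of resolution III with all lengths at most $2$, and so with $\delta=2-(d+2)/n$. The ratio of the two expressions is $56/51$ for $n=32$, and tends to $10/9$.
\end{example}

\section{Discussion}\label{sec_disc}

\subsection{Codes and graphs}

Take $S$ as the set of columns of a parity check matrix. The wordlength pattern is then the weight distribution of the code, $\delta$ is the mean weight of a coset leader, and $\max\ell_S$ is the covering radius. For every large $r$, Theorem~\ref{th_main} gives two binary linear codes of redundancy $r$ and minimum distance $3$, with the same length and weight enumerator, whose covering radii are $2$ and at least $r/120$. No code of redundancy $r$ has covering radius above $r$.

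The spectrum of $S$ is also the adjacency spectrum of the Cayley graph of $\F_2^r$ generated by $S$. We thus obtain two cospectral connected Cayley graphs of this group, one of diameter $2$ and the other of mean distance at least $r/120$.

\subsection{Open questions}

Our results are asymptotic, and the fractions constructed are far larger than those used in experiments. We have not tried to optimise the constant $1/120$, which by Lemma~\ref{lem_bounds} cannot be raised above $1/2$. We do not know whether the ratio in Theorem~\ref{th_res} can have order $\log n$ at a fixed resolution of V or more. The best constant in Theorem~\ref{th_ma} lies between $10/9$ and $2$, and we have not determined it.

\section*{Appendix A: Proof of Theorem~\ref{th_res}}

We match the two spectra one coset at a time, using a group of symmetries of an auxiliary set of columns. This principle comes from the isospectral constructions of \citet{Su} and \citet{CS}.

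Choose $m$ with $0.12\,m\ge\Delta$ and apply Lemma~\ref{lem_multi}. Let $T=(s_1,\dots,s_h)$ have multiplicities $f_Q$, and let $T'=(s'_1,\dots,s'_h)$ have multiplicities $f_{\{0\}}$. The two lists have the same spectrum, and hence the same size $h$.

Let $\Gamma$ be the symmetric group on $\{1,\dots,h\}$, with group algebra $\F_2\Gamma$. For a positive integer $\kappa$ put
\[
K=(\F_2\Gamma)^{R\kappa},\qquad J=2^{|\Gamma|\kappa},
\]
so that $|K|=J^R$. The algebra acts on $K$ by left multiplication in each coordinate.

\begin{lemma}\label{lem_orbits}
For large $\kappa$ there are $z_1,\dots,z_J\in K$ with the following properties.
\begin{enumerate}
\item[i)] No nonempty set of fewer than $R$ pairs $(g,j)\in\Gamma\times\{1,\dots,J\}$ satisfies $\sum gz_j=0$.
\item[ii)] For all $g_1,\dots,g_{2R+1}\in\Gamma$ and $z\in K$ there are indices $j_1,\dots,j_{2R+1}$ with $z=\sum_ig_iz_{j_i}$.
\end{enumerate}
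\end{lemma}

\begin{proof}
Choose the $z_j$ independently and uniformly, and let $\kappa\to\infty$ with $\Gamma$ and $R$ fixed.

For i) we use an uncertainty inequality for groups \citep[see][]{Me}: if $\xi\in\F_2\Gamma$ has support of size $\sigma\ge1$, then left multiplication by $\xi$ has rank at least $|\Gamma|/\sigma$. Indeed, the image is spanned by the elements $\xi g$, whose supports have size $\sigma$ and cover $\Gamma$. The supports of a basis chosen from these elements must also cover $\Gamma$. It follows that $\xi z_j$ is uniform on a subspace with at least $|K|^{1/\sigma}$ elements.

Consider a set of fewer than $R$ pairs involving exactly $l$ indices $j$. Its sum has the form $\sum_j\xi_jz_j$ with $l$ nonzero coefficients, one of which has support of size at most $(R-1)/l$. Conditioning on the other $z_j$, we see that the sum vanishes with probability at most $J^{-lR/(R-1)}$. There are at most $(2^{|\Gamma|}J)^l$ such sets. So i) fails with probability at most
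\[
\sum_{l=1}^{R-1}\bigl(2^{|\Gamma|}J^{-1/(R-1)}\bigr)^l,
\]
which tends to zero.

For ii) we use the eigenvalue argument for diameters \citep[as in][]{Ch}. Put $\eta=\sqrt{2\ln(8|K|)/J}$. By Hoeffding's inequality, with probability at least $3/4$ every nontrivial character $\omega$ of $K$ satisfies $|\frac1J\sum_j\omega(z_j)|\le\eta$. Suppose that this holds. If $\omega$ is nontrivial then so is $\omega\circ g$, so the proportion of tuples $(j_1,\dots,j_{2R+1})$ with $\sum_ig_iz_{j_i}=z$ is
\[
\frac1{|K|}\sum_\omega\omega(z)\prod_{i=1}^{2R+1}\Bigl(\frac1J\sum_{j=1}^J\omega(g_iz_j)\Bigr)\ge J^{-R}-\eta^{2R+1}.
\]
This is positive for large $\kappa$, because $\eta^{2R+1}=O\bigl((\ln J/J)^{R+1/2}\bigr)$. Both properties therefore hold with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_res}]
With the $z_j$ of Lemma~\ref{lem_orbits}, define two subsets of $G\times K$ by
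\[
S=\{(s_{g(1)},\,gz_j)\},\qquad S'=\{(s'_{g(1)},\,gz_j)\},
\]
where $g\in\Gamma$ and $1\le j\le J$. By i), each consists of $|\Gamma|J$ distinct nonzero vectors and has no word of length less than $R$. Taking all the $g_i$ equal in ii) shows that the span of $S$ contains $\{s_i\}\times K$ for every $i$. Hence $S$ spans $G\times K$, and so does $S'$. Put $F=F(S)$ and $F'=F(S')$.

Since $T$ and $T'$ have the same spectrum, there is a bijection $\chi\mapsto\chi'$ of the characters of $G$ with $\sum_i\chi(s_i)=\sum_i\chi'(s'_i)$. Two vectors of $h$ signs with the same sum differ by a permutation. So for each $\chi$ there is $\pi\in\Gamma$ with $\chi'(s'_{\pi(i)})=\chi(s_i)$ for all $i$. Substituting $\pi g$ for $g$ gives, for every character $\omega$ of $K$,
\[
\widehat{S'}(\chi',\omega)=\sum_{g,j}\chi'(s'_{\pi g(1)})\,\omega(\pi gz_j)
=\sum_{g,j}\chi(s_{g(1)})\,\omega(\pi gz_j)=\hat S(\chi,\omega\circ\pi).
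\]
The map $\omega\mapsto\omega\circ\pi$ permutes the characters of $K$. Thus $S$ and $S'$ have the same spectrum, and by Lemma~\ref{lem_dict} the wordlength patterns agree.

Every $v\in G$ is a sum of exactly $2R+1$ nonzero vectors. For $v\ne0$ repeat $v$, and for $v=0$ take three nonzero vectors with sum zero together with equal pairs. Each nonzero vector occurs in $T$, so it equals $s_{g(1)}$ for some $g$. Property ii) now gives $\ell_S\le2R+1$ everywhere. The staircase in the proof of Lemma~\ref{lem_dict} therefore has all its degrees at most $2R+1$.

Finally, the members of $S'$ project to $B\cup\{0\}$ in $Q$. Hence $\ell_{S'}(x,y,z)\ge\ell_B(x)$, and $\delta(F')\ge0.12\,m\ge\Delta$ by Lemma~\ref{lem_base}.
\end{proof}

\end{document}
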